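# A short proof of identifiability for functional multi-index trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the identifiability theorem of Ju and Salibián-Barrera for decision trees built on several projections of a functional predictor. Such a tree jumps across pieces of hyperplanes, and the normals of these hyperplanes are its projection directions. The original statement needs a correction: a tree that satisfies its conditions is identifiable if and only if its directions are linearly independent. Our proof covers all such trees, and hence every tree for which the original theorem is true. For dependent directions, the same argument still recovers the directions under the usual sign normalization, provided that none of them is redundant.

## 1 Introduction

In scalar-on-function regression, a real response is predicted from a curve $X$ that belongs to a real Hilbert space $\mathcal L$, such as $L^2(\mathcal I)$. Index models reduce the dimension of this problem by letting the regression function depend on finitely many projections:
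$$
F(x)=h(\langle x,\beta_1\rangle,\dots,\langle x,\beta_K\rangle). \tag{1}
$$
The link $h$ and the directions $\beta_j$ can be interpreted only to the extent that $F$ determines them.

This question has been studied for several classes of links. For vector predictors, Lin and Kulasekera (2007) proved that single-index models with a continuous link are identifiable, and Balabdaoui et al. (2019) treated monotone links that may have jumps. Yuan (2011) showed that additive index models are identifiable when the directions are linearly independent and at most one component is quadratic.

Ju and Salibián-Barrera (2024) took $h$ in (1) to be a decision tree. They used the resulting "functional multi-index trees" as base learners for boosting, and later for robust boosting (Ju and Salibián-Barrera, 2026). Theorem 1 of their 2024 paper, whose arXiv version we follow, asserts that under two conditions $F$ determines $h$ and the directions up to sign. Its proof is the only one we know. In the spirit of Lin and Kulasekera (2007), it passes back and forth between two representations of $F$, shrinks the arguments of $h$ with the Cauchy–Schwarz inequality, and takes a limit. That argument has two gaps, which we describe in Section 2.3.

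A different idea is standard for ReLU networks, where the weights are read off the hyperplanes on which the network is not differentiable. See Petzka et al. (2020), Phuong and Lampert (2020), and especially Lemma 3.1 of Dereich and Kassing (2021).

Here we borrow that idea, with jumps in place of kinks. A split of a tree acts only within its own node, so the point to check is that each index produces a jump along an open piece of a hyperplane. The resulting proof takes three short steps, with no iteration and no auxiliary lemma. It assumes that the directions are linearly independent. This hypothesis is missing from the original statement, and we show that the statement is false for every tree that violates it.

Section 2 states the results and compares the two proofs. Section 3 gives two counterexamples, and Section 4 concludes. The proof of the main theorem is Appendix A, which does not depend on the complements proved in Appendices B and C.

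## 2 Methodology

A *decision tree* $h:\mathbb R^K\to\mathbb R$ is a function computed by a finite binary tree with a constant at each leaf, in which each split compares one coordinate $z_j$ with a threshold $c$. We fix a *tie rule* for each coordinate: either all splits on $z_j$ ask whether $z_j\le c$, or all ask whether $z_j<c$. This class contains the CART trees of Breiman et al. (1984) and is closed under sign changes of the coordinates. Two trees are equal if they are equal as functions.

### 2.1 Functional multi-index trees

The following are the two conditions of Ju and Salibián-Barrera (2024).

**Condition 1.** The directions $\beta_1,\dots,\beta_K$ have norm one.

**Condition 2.** Every coordinate appears in some split of $h$. For every non-empty $J\subset\{1,\dots,K\}$, there are $x_0\in\mathcal L$ and $\delta>0$ such that
$$
x\mapsto h(\langle L_1(x),\beta_1\rangle,\dots,\langle L_K(x),\beta_K\rangle)
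$$
is not constant on the ball $\|x-x_0\|\le\delta$. Here $L_j(x)=x$ for $j\in J$, and $L_j(x)=x_0$ otherwise.

Reordering the directions or changing their signs leaves $F$ unchanged if the same is done to the arguments of $h$. The conclusion "$h=\tilde h$" of the original theorem must therefore be understood after this relabelling, as in (4) below.

**Theorem 1.** *Let $h$ and $\beta_1,\dots,\beta_K$ satisfy Conditions 1 and 2, with $\beta_1,\dots,\beta_K$ linearly independent. Suppose that a decision tree $\tilde h$ and unit vectors $\eta_1,\dots,\eta_K$ satisfy*
$$
h(\langle x,\beta_1\rangle,\dots,\langle x,\beta_K\rangle)=\tilde h(\langle x,\eta_1\rangle,\dots,\langle x,\eta_K\rangle)\quad\text{for all }x\in\mathcal L. \tag{2}
$$
*Then there are a permutation $\pi$ and signs $s_1,\dots,s_K\in\{-1,1\}$ such that*
$$
\eta_k=s_k\beta_{\pi(k)},\qquad k=1,\dots,K, \tag{3}
$$
*and*
$$
h(z_1,\dots,z_K)=\tilde h(s_1z_{\pi(1)},\dots,s_Kz_{\pi(K)})\quad\text{for all }z\in\mathbb R^K. \tag{4}
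$$

The proof is in Appendix A. It uses Condition 2 only for singletons $J$. The second representation need not satisfy Condition 2, and its directions are not assumed to be independent.

The next result, proved in Appendix B, shows that assuming independence loses no valid case of the original theorem.

**Proposition 1.** *Let $h$ and $\beta_1,\dots,\beta_K$ satisfy Conditions 1 and 2, with $\beta_1,\dots,\beta_K$ linearly dependent. Then there are $\tilde h$ and $\eta_1,\dots,\eta_K$ that satisfy both conditions and (2), but for which (4) fails for every permutation and every choice of signs.*

### 2.2 Dependent directions

When the directions are dependent, $h$ cannot be recovered, but one may still ask for the directions alone. Conditions 1 and 2 do not suffice for this either (Example 1 below). Call the index $j$ *redundant* if the function $F$ in (1) can be written as a decision tree in the other $K-1$ indices. The algorithms of Ju and Salibián-Barrera (2024) normalize each direction to have a positive first basis coefficient. Under that normalization, redundancy is the only obstruction.

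**Proposition 2.** *Let all splits of $h$ have the form $z_j\le c$. Let $\beta_1,\dots,\beta_K$ be unit vectors, possibly dependent, and suppose that some $\psi\in\mathcal L$ satisfies $\langle\psi,\beta_j\rangle>0$ for all $j$. If no index is redundant, then any decision tree $\tilde h$ and unit vectors $\eta_1,\dots,\eta_K$ that satisfy (2) also satisfy (3), for some permutation and signs.*

The proof is in Appendix C.

### 2.3 Comparison with the original proof

The original proof applies (2) with a different curve $x_0+t_j\beta_j$ in each argument, although (2) concerns a single curve. It then passes to a limit inside $h$, although $h$ is discontinuous. Our proof needs neither step.

One could try to justify the first step by strengthening the hypothesis to
$$
h(\langle x_1,\beta_1\rangle,\dots,\langle x_K,\beta_K\rangle)=\tilde h(\langle x_1,\eta_1\rangle,\dots,\langle x_K,\eta_K\rangle)\quad\text{for all }x_1,\dots,x_K\in\mathcal L.
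$$
That version of the theorem follows from Theorem 1 without any independence assumption. Indeed, work in $\mathcal L^K$ and place $\beta_j$ and $\eta_j$ in the $j$-th component, with zeros elsewhere. Both families become orthonormal, Condition 2 holds at $(x_0,\dots,x_0)$ with radius $\sqrt K\delta$, and the displayed identity becomes (2).

## 3 Examples

Let $\psi_1,\psi_2\in\mathcal L$ be orthonormal. Write $\xi_i=\langle x,\psi_i\rangle$, and let $\gamma_\theta=\cos(\theta)\psi_1+\sin(\theta)\psi_2$ for $0<\theta<\pi/2$.

**Example 1 (Conditions 1 and 2 do not identify the directions).** Take
$$
(\beta_1,\beta_2,\beta_3)=(\psi_1,\psi_2,\gamma_\theta),\qquad h(z)=\mathbf 1\{z_1\le0,\ z_2\le0,\ z_3\le0\}.
$$
Condition 1 is clear. Condition 2 holds with $x_0=0$ and any $\delta$: for every non-empty $J$, the function in that condition equals $1$ at $x=0$, and $0$ at $x=t(\psi_1+\psi_2)$ for $t>0$. However, $\xi_1\le0$ and $\xi_2\le0$ imply $\langle x,\gamma_\theta\rangle\le0$. Thus $F(x)=\mathbf 1\{\xi_1\le0,\ \xi_2\le0\}$ for every $\theta$, and $F$ does not determine $\beta_3$.

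**Example 2 (a tie rule is needed).** Take the independent directions $(\beta_1,\beta_2)=(\psi_1,\gamma_\theta)$, and let
$$
h(z)=\begin{cases}\mathbf 1\{z_1>0\},& z_2\le0,\\ \mathbf 1\{z_1\ge0\},& z_2>0.\end{cases}
$$
This function treats ties in $z_1$ differently at two nodes, which CART does not do. Both conditions hold, with the same test points as in Example 1. For every $\theta$, we have $F(x)=1$ exactly when $\xi_1>0$, or when $\xi_1=0$ and $\xi_2>0$. Hence Theorem 1 would fail if such functions were admitted as trees.

## 4 Conclusion and future work

The directions of a functional multi-index tree can be read off its jumps. This gives a short proof of identifiability for linearly independent directions, and under Conditions 1 and 2 independence is also necessary.

These results concern a single tree. A boosting estimator is a sum of trees, in which jumps from different terms may cancel. It would be useful to know when such a sum determines its directions, and how they are grouped into trees.

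## Appendix A

*Proof of Theorem 1.* Let $F(x)$ be the common value in (2), and put $Bx=(\langle x,\beta_1\rangle,\dots,\langle x,\beta_K\rangle)$. The Gram matrix of the $\beta_j$ is invertible, so $B$ maps $\mathcal L$ onto $\mathbb R^K$. Fix $j$.

**Step 1: $F$ jumps on an open piece of a hyperplane with normal $\beta_j$.** By Condition 2 with $J=\{j\}$, we can freeze the arguments $z_i$, $i\ne j$, so that $h$ becomes a non-constant step function $g(z_j)$. Let $c$ be a point of discontinuity of $g$. By the tie rule, each frozen argument can move slightly to one side without changing the outcome of any split. Hence there are non-empty open intervals $I_i$ such that $h(z)=g(z_j)$ whenever $z_i\in I_i$ for all $i\ne j$. Let
$$
H=\{x:\langle x,\beta_j\rangle=c\},\qquad U=\{x\in H:\langle x,\beta_i\rangle\in I_i\text{ for all }i\ne j\}. \tag{5}
$$
The set $U$ is open in $H$, and it is non-empty because $B$ is onto. For $x\in U$ and small $|t|$, we have $F(x+t\beta_j)=g(c+t)$. So $F$ is discontinuous at every point of $U$.

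**Step 2: the second tree splits along $H$.** The right side of (2) is locally constant outside finitely many hyperplanes $\{x:\langle x,\eta_k\rangle=d\}$, one for each split of $\tilde h$. These hyperplanes therefore cover $U$. A hyperplane other than $H$ meets $H$ in a closed set with empty interior in $H$, and removing finitely many such sets from $U$ leaves a non-empty set. So one of the hyperplanes is $H$. Comparing unit normals gives $\eta_k=\pm\beta_j$ for some $k$.

**Step 3: counting.** No two of the $\beta_j$ are parallel, so different values of $j$ give different values of $k$. Both lists have length $K$, which proves (3). Substituting (3) into (2) gives (4) at every point $z=Bx$, and $B$ is onto. $\square$

## Appendix B

*Proof of Proposition 1.* Take $\eta_j=\beta_j$ for all $j$, and define $B$ as in Appendix A. Its range is now a proper subspace of $\mathbb R^K$. Choose a non-empty box $Q$ disjoint from this subspace, with sides that are half-open according to the tie rules of $h$. Let $M>\max h-\min h$, and put
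$$
\tilde h=h+M\,\mathbf 1_Q.
$$
This is a decision tree, obtained by appending to each leaf of $h$ the splits that test membership in $Q$. It agrees with $h$ on the range of $B$, so (2) holds.

By the choice of $M$, $h(z)\ne h(z')$ implies $\tilde h(z)\ne\tilde h(z')$. Hence $\tilde h$ inherits Condition 2. Finally, $\tilde h>\max h$ on $Q$. So $\tilde h$ takes a value that $h$ does not take, and (4) is impossible. $\square$

## Appendix C

*Proof of Proposition 2.* Fix $j$, and consider all splits of $h$ on coordinates other than $j$. If their outcomes determined $F$, a tree performing all of them would compute $F$, and $j$ would be redundant. So there are $u,v\in\mathcal L$ that have the same outcomes at these splits and satisfy $F(u)\ne F(v)$.

Replace $u$ and $v$ by $u-\varepsilon\psi$ and $v-\varepsilon\psi$. This strictly lowers every index. For small $\varepsilon>0$, it changes the outcome of no split of $h$ and leaves no index at a threshold. Thus, for each $i\ne j$, the numbers $\langle u,\beta_i\rangle$ and $\langle v,\beta_i\rangle$ lie in a common open interval $I_i$ that contains no threshold for $z_i$.

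When $z_i\in I_i$ for all $i\neq j$, we have $h(z)=g(z_j)$ for a single step function $g$. Since $F(u)\ne F(v)$, this function has a discontinuity $c$ between $\langle u,\beta_j\rangle$ and $\langle v,\beta_j\rangle$. The segment from $u$ to $v$ then meets the set $U$ in (5), so $U$ is non-empty. As in Appendix A, $F$ is discontinuous at every point of $U$, and Step 2 gives $\eta_k=\pm\beta_j$ for some $k$.

Finally, for $i\neq j$, the equality $\beta_i=-\beta_j$ is excluded by the existence of $\psi$, and $\beta_i=\beta_j$ would make $j$ redundant. The count in Step 3 therefore gives (3). $\square$
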